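# Collusion-Proof Demand Response Contracts When Only the Total Reduction Is Verified

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response aggregator (DRA) buys load reductions from $N$ risk-neutral customers with quadratic costs over $T$ events. Each customer can inflate her measured reduction, and the DRA verifies only the total, with an error of at most $\tau$. The DRA may privately leave customers out of an event, and must pay each customer between $0$ and $2T$ overall. Up to $k\ge2$ customers may collude, while up to $k$ others behave arbitrarily. We determine, up to a logarithmic factor, how much of the first-best profit must be lost in the worst case. With $\sigma=\tau+k$, every collusion-proof contract loses at least order $\min\{T,\sigma^2\}$ per customer, and an explicit contract loses at most order $\sigma^2\log(2+T/\sigma^2)$. Neither bound depends on $N$. Thus, for a fixed falsification cost, free riding and phantom demand response can be removed at vanishing relative cost if and only if $T/\sigma^2\to\infty$. The contract uses ideas from fingerprinting codes to charge every coalition, in expectation, exactly the phantom reduction that it claims.

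## I. Introduction

Incentive-based demand response (DR) pays customers for consuming less than a baseline. The baseline is inferred from the customer's own load, so she can raise it and be paid for a reduction that never took place [2]. A demand response aggregator (DRA) must therefore reward hidden effort using a measurement that the customer controls.

Ghavidel Dobakhshari and Gupta [1] modeled this *phantom demand response* as hidden effort followed by costly falsification, as in the literature on earnings manipulation [3]. Their contract combines a bonus on the measured reduction with a share of the true one. It requires the DRA to learn, or estimate, the true reduction of each customer. They leave open what can be done when events are repeated, and when the DRA learns only the sum of the true reductions, so that customers may free ride. We address the two questions together.

If the sum is exact and customers deviate one at a time, the problem is easy: withhold all payments when the claims do not add up. But one faulty customer then deprives everyone of pay. A usable contract must keep paying honest customers when the books do not balance, and must prevent a coalition from hiding behind this tolerance.

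Earlier work does not determine the cost of meeting both requirements. Self-reported baseline mechanisms use random calls to discipline individual customers [4], and the collusion test in [5] uses individual outputs. In teams, collective penalties [6] and secret recommendations [7] deter unilateral deviations. Chandrasekher [8] obtains collusion-proofness for patient agents who observe each other's efforts. Sugaya and Wolitzky [9] relate group size, patience and monitoring precision for unilateral deviations, and [10] derives limits on cooperation from differential privacy. Deferred accounts are a standard answer to limited liability when individual output is observed [11]–[13].

The closest techniques come from elsewhere. Single-call mechanisms compute payments by dropping participants at random [14]. Tardos's fingerprinting code [15] and its interactive versions [16], [17] trace $k$ colluders in roughly $k^2$ rounds. We take the arcsine distribution and the correlation score from that work, and our coalition attack follows the logic of its lower bounds. Tailoring a code to a bounded coalition size through polynomial identities goes back to [18]. Integrating marginal effects over a calling probability is Owen's formula for the Shapley value [19]. Tracing needs only a lower bound on the coalition's score. Our contract uses an exact identity, with bounded charges, while different customers are left out at different and very small rates.

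Our main result is a pair of nearly matching bounds on the worst-case loss per customer. They concern contracts that pay between $0$ and $2T$ and deter coalitions of size $k\ge 2$, in the presence of $k$ faulty customers and an error of at most $\tau$. Put $\sigma=\tau+k$.

- Every such contract loses at least order $\min\{T,\sigma^2\}$, whatever messages or randomization it uses (Theorem 1).
- Once $T$ exceeds a constant multiple of $\sigma^2$, an explicit contract makes efficient effort and truthful reporting exactly optimal for every such coalition. It loses $O(\sigma^2\log(T/\sigma^2))$ (Theorem 2).
- The logarithm is necessary when falsification is free, $\tau\ge\max\{k,8\}$ and $3\tau^2\le T\le e^{\tau^3}$ (Corollary 1).

The cost of free riding is thus governed by the number of customers who can act together, and not by the number who share the total.

Section II states the problem, Section III describes the contract, and Section IV gives the results. Sections V and VI discuss them. Proofs are in the Appendix.

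*Notation.* Logarithms are natural and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_\beta>0$ depends only on $\beta$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance.

## II. Problem Statement

### A. Timeline

Fix $N$, $T$, $\tau\ge0$ and $2\le k\le N$, and put $\sigma=\tau+k$. Event $t=1,\dots,T$ proceeds as follows.

1. The DRA privately calls some customers. Let $\xi_{it}=1$ if $i$ is called and $\xi_{it}=0$ otherwise.
2. The called customers simultaneously choose efforts $a_{it}\in[0,1]$. The true reduction is $x_{it}=a_{it}+e_{it}$, where the $e_{it}$ are i.i.d. with mean zero and $|e_{it}|\le1$.
3. Knowing $x_{it}$, a called customer chooses an inflation $I_{it}\in\mathbb R$. The DRA measures $R_{it}=x_{it}+I_{it}$.
4. The DRA then observes $Y_t=\sum_i x_{it}+n_t$, where $n_t$ is an error.

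An uncalled customer takes no part in the event, so $a_{it}=x_{it}=I_{it}=0$. A call can be read as enrollment before the baseline is measured. Payments $P_i$ are made after event $T$.

**Assumption 1.** A *scenario* consists of the following, none of which is known to the DRA.

- A set $F$ of at most $k$, and fewer than $N$, *faulty* customers, with an arbitrary joint strategy. When called, they may produce any $x_{it}\in[-2,2]$ and any $R_{it}$.
- A possibly random rule that selects $n_t\in[-\tau,\tau]$ from the past, before the calls of event $t$ are drawn.

**Assumption 2.** The faulty customers pool their information, as do the members of a coalition. During an event, a group learns nothing about the calls of outsiders unless the DRA tells it.

Theorem 2 allows everyone to observe all past events. Theorem 1 does not need them to.

### B. Utility Functions

All parties are risk neutral. We use the quadratic costs of [1]. For some $\beta\ge0$, the utility of customer $i$ is

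$$V_i=P_i-\sum_t\Big(\frac{a_{it}^2}{2}+\frac{\beta I_{it}^2}{2}\Big).$$

The DRA earns $\sum_t x_{it}-P_i$ from her. Efficient effort is $1$, and the first-best profit per customer is $T/2$.

### C. Problem Formulation

A *contract* commits the DRA to rules for calls, messages and payments, and recommends a strategy to each customer. All of these may be random and history dependent, and customers may send messages too. A customer who follows her recommendation is *obedient*. A contract is *robust* if it meets two conditions.

*Bounded payments.* Always $0\le P_i\le2T$. There are no fines, and nobody receives more than twice the value of full effort.

*Incentive compatibility.* In every scenario, for every set $K$ of at most $k$ nonfaulty customers, obedience maximizes $\sum_{i\in K}\mathbb E[V_i]$ over all joint strategies of $K$, when the other nonfaulty customers are obedient. This is a version, with side payments, of the robustness notion in [20].

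Under obedience in a given scenario, the loss on customer $i\notin F$ is

$$\lambda_i=\frac T2-\mathbb E\Big[\sum_t x_{it}-P_i\Big].$$

The loss of a contract, and the value of the DRA's problem, are

$$\Lambda=\sup_{\text{scenarios}}\ \frac1{N-|F|}\sum_{i\notin F}\lambda_i,\qquad \Lambda^*=\inf_{\text{robust contracts}}\Lambda .$$

Individual rationality is automatic, because a customer can avoid all costs and is never fined.

## III. Structure of the Proposed Contract

### A. Some Intuitive Contracts

**Example 1.** Adapt the contract of [1] by paying $\alpha_iY_t+\mu R_{it}$ plus a constant in each event, with $\alpha_i,\mu\ge0$ and $\sum_i\alpha_i\le1$. For $\beta>0$, customer $i$ chooses $a=\min\{\alpha_i+\mu,1\}$ and $I=\mu/\beta$. The surplus wasted per event is at least $(1-\alpha_i)^2/(2+2\beta)$. The average waste therefore grows linearly in $T$.

**Example 2.** Credit customer $i$ with $Y_t-\sum_{j\ne i}R_{jt}$. Her own report no longer affects her pay. However, two customers can raise each other's credit by under-reporting. One faulty customer can also shift every other payment by order $T$.

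**Example 3.** Call customers independently with a fixed probability $p\in(0,1)$. Charge $i$ the discrepancy $\sum_jR_{jt}-Y_t$ multiplied by $(\xi_{it}-p)/(1-p)$. A lone customer then repays her inflation in expectation. Now let $k$ customers inflate by one unit in total whenever any of them is called. They collect $1-(1-p)^k$ and repay only $kp(1-p)^{k-1}$.

The last example suggests that the calling probability should be secret and should range over all of $(0,1)$. The next lemma records the sources of loss.

**Lemma 1.** *Let $Z_i=\sum_t[(1-a_{it})^2+\beta I_{it}^2]/2$. Under obedience to a robust contract, in every scenario and for every $i\notin F$,*

$$\lambda_i=\mathbb E[Z_i]+\mathbb E[V_i],\qquad \mathbb E[V_i]\ge0,\qquad \mathbb E[P_i]\ge \frac T2-\sqrt{2T\lambda_i}.$$

*Proof.* See Appendix.

### B. Proposed Contract Structure

Put

$$s=\tau+7k,\qquad L=10^4s^2,\qquad b=L\log(3T/L),\qquad \rho(w)=L+(w-b)_+,$$

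and suppose that $T\ge6L$. The contract recommends effort $1$ and no inflation whenever a customer is called.

*Accounts.* Customer $i$ has an account $W_i$ and an auxiliary account $\overline W_i$, which serves to cap her pay. Both start at $b$. She is *active* while $\min\{W_i,\overline W_i\}>L$, and is never called afterwards. Her *level* is the integer $j_i\ge0$ with

$$2^{j_i}\le \rho\big(\min\{W_i,\overline W_i\}\big)/L<2^{j_i+1}.\tag{1}$$

*Calls.* In each event the DRA secretly draws $J\in\{0,1,\dots\}$ with $\Pr(J=j)=B_j:=2^{-j-1}$. It also secretly draws an independent angle $\phi$, uniform on $(0,\pi)$, and sets $p=\sin^2(\phi/2)$. Active customers with $j_i>J$ are called, and those with $j_i<J$ are not. Those with $j_i=J$ are called independently with probability $p$. An active customer is thus left out with probability $\frac34 2^{-j_i}$.

*Weights.* Let $A_j=\Pr(J<j)=1-2^{-j}$ and

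$$u_j(\phi)=\sum_{m=1}^k\frac2m\Big[A_j\big(1-(-1)^m\big)+B_j\Big]\sin m\phi .$$

An active customer with $j_i=J$ has weight

$$\gamma_i=\frac{u_J(\phi)}{B_J}\cdot\frac{\xi_{it}-p}{\sqrt{p(1-p)}}.\tag{2}$$

All other customers have weight zero.

*Payments.* Let $r_{it}$ be $R_{it}$ clipped to $[-1,2]$, and let $D_t$ be $\sum_i r_{it}-Y_t$ clipped to $[-s,s]$. After event $t$ the accounts change by

$$\Delta W_i=\xi_{it}\big(r_{it}-\tfrac12\big)-\gamma_iD_t,\qquad \Delta\overline W_i=\xi_{it}-\Delta W_i.\tag{3}$$

The payment $P_i$ is the final value of $W_i$.

In words, a customer is credited with her claim, less a fee of $1/2$ and a signed share of the discrepancy. As her deferred earnings grow, she can bear larger charges and is left out less often. The contract uses neither $\beta$ nor the distribution of the $e_{it}$.

## IV. Design of the Contract

### A. An Impossibility Result

**Theorem 1.** *In the model of Section II, every robust contract satisfies the following.*

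*(a) $\Lambda\ge c_\beta\min\{T,\sigma^2\}$.*

*(b) If $\beta=0$, $\tau\ge8$ and $3\tau^2\le T\le e^{\tau^3}$, then $\Lambda\ge c\,\tau^2\log(T/\tau^2)$.*

*Proof.* See Appendix.

The term $k^2$ arises as follows. A coalition shirks with a probability that varies slowly with the number of its members who are asked to work. An event then says nothing about any one member unless many members are idle. Even such an event reveals only $O(1/k^2)$ about her, in relative entropy. Until the DRA has sacrificed about $k^2$ events, it cannot tell a member of the coalition from an honest customer among $k-1$ faulty ones.

### B. Contract Design

The design rests on an exact identity for a single event.

**Lemma 2.** *Fix the levels, and let $S$ be the set of called customers.*

*(i) Given the calls of all other customers, $\gamma_i$ has mean zero.*

*(ii) If $|K|\le k$ and $f$ is any function on subsets of $K$ with $f(\emptyset)=0$, then*

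$$\mathbb E\Big[f(S\cap K)\sum_{i\in K}\gamma_i\Big]=\mathbb E\big[f(S\cap K)\big].$$

*(iii) For active $i$, $|\gamma_i|\le16k\,2^{j_i}$ and $\mathbb E[\gamma_i^2]\le27\cdot2^{j_i}$.*

*Proof.* See Appendix.

Take $f$ to be the phantom reduction claimed by a group. By (ii), the group repays exactly this amount in expectation, however it uses its members' calls. By (i), outsiders repay none of it in expectation.

**Theorem 2.** *Let $T\ge6L$ and $\beta\ge0$. In the model of Section II, the contract (1)–(3) has the following properties.*

*(a) Whatever the customers do, $0\le P_i\le2T$.*

*(b) In any scenario, let a set $K$ of at most $k$ nonfaulty customers use any joint strategy, with the other nonfaulty customers obedient. For both $G=K$ and $G=F$,*

$$\mathbb E\sum_{i\in G}P_i=|G|\,b+\mathbb E\sum_{i\in G}\sum_t\xi_{it}\big(x_{it}-\tfrac12\big).\tag{4}$$

*(c) The contract is robust.*

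*(d) Under obedience, in every scenario, each nonfaulty customer misses at most $31L\log(3T/L)$ events in expectation, and $\lambda_i\le17L\log(3T/L)$.*

*Proof.* See Appendix.

By (4), the faulty customers cost the DRA at most $|F|b$ in expectation, so leaving them out of $\Lambda$ hides no large loss.

**Corollary 1.** *For all $T\ge1$, $\tau\ge0$, $\beta\ge0$ and $2\le k\le N$,*

$$c_\beta\min\{T,\sigma^2\}\ \le\ \Lambda^*\ \le\ C\sigma^2\log(2+T/\sigma^2).$$

*Along any sequence of instances with $\beta$ fixed, $\Lambda^*/T\to0$ if and only if $T/\sigma^2\to\infty$. If $\beta=0$, $\tau\ge\max\{k,8\}$ and $3\tau^2\le T\le e^{\tau^3}$, then $\Lambda^*=\Theta\big(\tau^2\log(T/\tau^2)\big)$.*

*Proof.* Combine Theorems 1 and 2, using $\sigma\le s\le7\sigma$. If $T<6L$, the contract that calls and pays nobody is robust and loses $T/2<3L$. ∎

**Remark 1.** Theorem 1 of [1] rules out truthful reporting together with efficient effort for contracts made of a bonus and a profit share. The contract above lies outside that class.

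### C. Extensions

For both extensions take $k=N$ and $T\ge6L$. No customer is faulty. The customers are partitioned, in a way unknown to the DRA, into groups that each maximize their total utility.

**1) Dominant strategies.** Collective penalties can leave an equilibrium in which everyone shirks. The proposed contract does not.

**Proposition 1.** *Obedience is optimal for each group whatever the other groups do. If $\beta>0$, then in every Nash equilibrium every called customer almost surely exerts effort $1$ and does not inflate.*

**2) Unknown costs.** Let customer $i$ have arbitrary nonnegative costs of effort and inflation, both zero at zero and unknown to the DRA. Denote her effort cost by $h_i$. Suppose that $a-h_i(a)$ attains its maximum over $[0,1]$ at some $a_i^*\ge1/2$. Replace (3) by

$$\Delta W_i=\xi_{it}r_{it}-\gamma_iD_t,\qquad \Delta\overline W_i=\tfrac32\xi_{it}-\Delta W_i .$$

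**Proposition 2.** *The modified contract pays between $0$ and $5T/2$. In every Nash equilibrium, the expected total surplus is at least a fraction $1-31(L/T)\log(3T/L)$ of the first best.*

*Proofs.* See Appendix.

## V. Illustration and Discussion

Let $k=2$ and consider two customers at level $0$. With probability $1/2$ neither is called. Otherwise each is called with probability $p$, and (2) becomes $\gamma_i=8(1-p)(\xi_{it}-p)$. The first four moments of $p$ are $1/2$, $3/8$, $5/16$ and $35/128$. They give the following values for one unit of phantom reduction.

| The unit is claimed when | Expected credit | Expected charge to the pair |
|---|---|---|
| customer 1 is called | $1/4$ | $4\,\mathbb E[p(1-p)^2]=1/4$ |
| both are called | $3/16$ | $8\,\mathbb E[p^2(1-p)^2]=3/16$ |
| at least one is called | $5/16$ | $8\,\mathbb E[p(1-p)^3]=5/16$ |

The last row is the strategy that defeated Example 3.

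Corollary 1 also says how long a program must run to be nearly first best. If $\tau$ and $k$ are bounded, the horizon need not grow with $N$. If $\tau$ is of order $\sqrt N$, the condition is $T/N\to\infty$, and coalitions of size up to $\sqrt N$ do not change it. If any set of customers may collude and $\tau\le N$, it is $T/N^2\to\infty$.

These are statements about scaling. The constants in Theorem 2 were chosen for a short proof and are far too large for deployment. The contract relies on private calls and on uncalled customers not affecting $Y_t$. The lower bounds use the cap on payments, and their $\tau$ term uses the fact that the mean of the error is unknown.

## VI. Conclusion and Future Directions

Within this model, one verified total per event suffices to pay every small coalition, in expectation, for exactly what it delivered, without fines. The necessary loss per customer is $\min\{T,(\tau+k)^2\}$ up to a logarithmic factor, regardless of the number of customers. We have not determined whether the logarithm is needed when $\beta>0$ or when $k$ dominates $\tau$. Sharp constants, and contracts that adapt to unknown $k$ and $\tau$, also remain open.

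## Appendix

### Proof of Lemma 1

Since $\xi_{it}$ is independent of $e_{it}$, we have $\mathbb E[x_{it}]=\mathbb E[a_{it}]$. Substituting the definition of $V_i$ into $\lambda_i$ gives the identity. Zero effort and zero inflation yield nonnegative utility, so $\mathbb E[V_i]\ge0$. Finally,

$$\mathbb E[P_i]\ge\mathbb E\sum_t\frac{a_{it}^2}2\ge\frac T2-\mathbb E\sum_t(1-a_{it})\ge\frac T2-\sqrt{2T\,\mathbb E[Z_i]}$$

by the Cauchy–Schwarz inequality, and $\mathbb E[Z_i]\le\lambda_i$. ∎

### Proof of Theorem 1

We use the chain rule for relative entropy, the bounds $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following consequence of data processing [21]:

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge \mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2\quad\text{for every event }E.\tag{5}$$

**Step 1: a class of deviations.** Fix a threshold $z>0$. A customer *shadows* if she runs her recommended strategy on paper. It prescribes a nominal effort $a_{it}$ and, given $a_{it}+e_{it}$, a nominal inflation $I_{it}$. She sends the prescribed messages and presents $R_{it}=a_{it}+e_{it}+I_{it}$. Her real effort is $a_{it}-d_{it}$ for some *cut* $d_{it}\in[0,a_{it}]$, so her real cost is

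$$\tfrac12(a_{it}-d_{it})^2+\tfrac\beta2(I_{it}+d_{it})^2.\tag{6}$$

She keeps a tally. She adds $(1-a_{it})^2/2$ to it when the effort is prescribed, with $a_{it}=0$ if she is uncalled. She adds $H_{it}=\beta I_{it}^2/2$ when the inflation is prescribed. She *quits* when an addition would take the tally above $z$. That nominal value and all later ones are then replaced by zero, and she sends fixed messages. In particular, $\sum_tH_{it}\le z$.

For an obedient customer, "quitting" refers to the moment at which she would have quit. By Lemma 1 and Markov's inequality, this has probability at most $\lambda_i/z$.

Draw in advance all the $e_{it}$ and all randomness used by the DRA and by the recommended strategies. Call this the *seed*. Using nominal efforts, put

$$\omega_t=Y_t-\sum_i\xi_{it}(a_{it}+e_{it}).$$

The seed and $\omega_1,\dots,\omega_{t-1}$ determine the calls, nominal values and quits of event $t$, because $Y_t$ is observed last. The seed and all the $\omega_t$ determine the payments. These maps are the same whether a given customer shadows or obeys, until she quits. To compare two situations up to that time, it therefore suffices to compare the conditional laws of $\omega_t$.

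**Step 2: the bound $\Lambda\ge c_\beta\min\{T,k^2\}$.** Take $n_t=0$ and set

$$z=\varepsilon\min\{T,k^2\},\qquad d=\frac1{4(1+\beta)},\qquad q=\lceil k/4\rceil,$$

where $\varepsilon>0$ is small and depends only on $\beta$. Suppose that $\Lambda\le\varepsilon z$.

*The attack.* All members of a group shadow. A member is *ready* in an event if her nominal effort is at least $1/2$. If $\ell$ members are ready, then with probability

$$\psi(\ell)=\tfrac12\min\Big\{1,\frac{(\ell-q+1)_+}{q}\Big\}^2$$

exactly $q$ of them cut their effort by $d$. Otherwise nobody cuts. This is feasible because $\psi(\ell)=0$ for $\ell<q$. Note that $\psi(\ell)=1/2$ for $\ell\ge2q-1$.

Fix $K$ with $|K|=k$. Let $\mathbb P$ describe the attack by the coalition $K$ when nobody is faulty. For $i\in K$, let $\mathbb P^i$ describe the scenario in which $K\setminus\{i\}$ is faulty and runs the attack with the same $q,d,z$, while everyone else obeys. Let $\lambda^i$ be the loss on $i$ in that scenario.

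We will average over a uniform $K$ and a uniform $i\in K$. Given $K\setminus\{i\}$, customer $i$ is uniform among the nonfaulty customers. Hence the average of $\lambda^i$ is at most $\Lambda$.

*Few events are informative.* Call an event *sparse* if at most $2q-1$ members of $K$ are ready. In a sparse event, at least $k-2q+1\ge(k-1)/2\ge k/4$ members are not ready. If fewer than $k/8$ members have quit by its end, then more than $k/8$ members each add more than $1/8$ to their tallies. The tallies sum to at most $kz$. So there are at most $64z$ such sparse events.

For $i\in K$, call an event *compared* if, by its end, $i$ has not quit and fewer than $k/8$ members have quit. Whether event $t$ is compared is determined before $\omega_t$. The *record* of $i$ consists of the seed and the $\omega_t$ of the compared events.

In a compared event, $\omega_t\in\{0,-qd\}$. Its conditional laws under $\mathbb P^i$ and $\mathbb P$ agree unless the event is sparse and $i$ is ready. In that case they are Bernoulli laws with parameters $\psi(\ell-1)$ and $\psi(\ell)$. They coincide if $\psi(\ell)=0$. Otherwise write $\psi(\ell)=y^2/2$, so that their $\chi^2$ divergence is

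$$\frac{(\psi(\ell)-\psi(\ell-1))^2}{\psi(\ell)(1-\psi(\ell))}\le\frac{y^2/q^2}{y^2/4}\le\frac{64}{k^2}.$$

By the chain rule, the two laws of the record have relative entropy at most $4096z/k^2\le4096\varepsilon$. Their total variation distance is at most $\delta=46\sqrt\varepsilon$.

*Quitting is rare.* Let $Q_i$ denote that $i$ quits in her first event that is not compared. This is determined by her record, so $\mathbb P(Q_i)\le\lambda^i/z+\delta$. The average of these probabilities is at most $\eta=\varepsilon+\delta$.

Let $Q$ denote that at least $k/8$ members ever quit. On $Q$, consider the first event by whose end this has happened. Then $Q_i$ holds for every member who has quit by that time. By Markov's inequality, the average of $\mathbb P(Q)$ is at most $8\eta$. Outside $Q\cup Q_i$, all $T$ events are compared for $i$.

*The attack is profitable.* When all events are compared, the record determines $P_i\in[0,2T]$. Therefore

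$$\mathbb E[P_i]\ge\mathbb E^i[P_i]-2T\big(\mathbb P(Q\cup Q_i)+2\delta\big).$$

By Lemma 1 and concavity of the square root, the average payment is at least

$$T/2-\sqrt{2T\Lambda}-2T(9\eta+2\delta)\ge T/2-C\sqrt\varepsilon\,T.$$

Without a cut, the cost (6) is at most $1/2+H_{it}$. With a cut, use $a_{it}\ge1/2$, $(1+\beta)d^2/2=d/8$ and

$$\beta|I_{it}|d\le d/8+2\beta^2I_{it}^2d\le d/8+H_{it}.$$

These bound (6) by $1/2+2H_{it}-d/4$. Outside $Q$, at least $T-64z$ events are not sparse. So the expected number of cuts is at least $(q/2)(T-64z)(1-\mathbb P(Q))$. As $q\ge k/4$, the average cost of a member is at most

$$\frac T2+2z-\frac d{32}(T-64z)(1-8\eta).$$

The average utility from the attack is thus at least $(d/32-C\sqrt\varepsilon)T$. By Lemma 1, the average utility from obedience with no faulty customers is at most $\Lambda\le\varepsilon^2T$. For small $\varepsilon$, some coalition gains from the attack, which contradicts robustness. Hence $\Lambda>\varepsilon^2\min\{T,k^2\}$.

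**Step 3: hiding in the error.** Let $\tau\ge8$ and $\theta=1/(1+\beta)$. Let $\nu_t$ be i.i.d. with density $g(y)\propto(1-y^2)^4$ on $[-1,1]$. Consider two scenarios without faulty customers:

$$\text{scenario 0: } n_t=\tfrac\tau2\nu_t-\theta,\qquad \text{scenario 1: } n_t=\tfrac\tau2\nu_t .$$

Choose $i$ whose losses in the two scenarios sum to at most $2\Lambda$. Let $\mathbb P^0$ describe obedience in scenario 0. Let $\mathbb P^1$ describe scenario 1 when $i$ alone shadows, with cut $\theta a_{it}$. By robustness and Lemma 1,

$$\mathbb E^1[V_i]\le2\Lambda.\tag{7}$$

Now call an event compared if $i$ has not quit by its end, and define the record as before. In a compared event, $2(\omega_t+\theta)/\tau$ has conditional density $g$ under $\mathbb P^0$ and $g(\cdot-v_t)$ under $\mathbb P^1$, where

$$v_t=\frac{2\theta(1-a_{it})}\tau\le\frac2\tau\le\frac14,\qquad \sum_{t\text{ compared}}v_t^2\le\frac{8z}{\tau^2}.$$

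The supports differ, so we trim $g$. For $0\le v\le1/4$, let $U=\{|y|\le1-2v\}$ and $g_v=g(\cdot-v)$. Both $g$ and $g_v$ put mass at most $Cv^5$ outside $U$, and $\int_Ug\ge1/2$. On $U$, a shift by at most $v$ changes $1-|y|$ by a factor between $1/2$ and $3/2$. Hence $|g-g_v|\le Cv(1-|y|)^3$ and $g_v\ge c(1-|y|)^4$ there. It follows that

$$\int_U\frac{g^2}{g_v}=\int_U\frac{(g-g_v)^2}{g_v}+2\int_Ug-\int_Ug_v\le1+Cv^2 .$$

So $g$ conditioned on $U$ has $\chi^2$ divergence at most $Cv^2$ from $g_v$. It is also within $Cv^5$ of $g$ in total variation.

Let $\mathbb Q$ be the law of the record when this conditioned density, with $v=v_t$, is used in each compared event. Coupling event by event, and the chain rule, give

$$\mathrm{TV}(\mathbb Q,\mathbb P^0)\le Cz/\tau^5,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P^1)\le Cz/\tau^2\tag{8}$$

for the laws of the record.

**Step 4: proof of (a).** In Step 3, take $z=\varepsilon\min\{T,\tau^2\}$ and suppose that $\Lambda\le\varepsilon z$. By (8), the laws of the record under $\mathbb P^0$ and $\mathbb P^1$ are within $C\sqrt\varepsilon$ in total variation. Under $\mathbb P^0$, customer $i$ quits with probability at most $2\varepsilon$. Lemma 1 then gives $\mathbb E^1[P_i]\ge T/2-C\sqrt\varepsilon\,T$.

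With cut $\theta a_{it}$, the cost (6) equals $(1-\theta)a_{it}^2/2+\beta\theta a_{it}I_{it}+H_{it}$. Since $\beta\theta|a_{it}I_{it}|\le\theta a_{it}^2/4+2H_{it}$, it is at most $1/2-\theta/4+3H_{it}$. Thus

$$\mathbb E^1[V_i]\ge(\theta/4-C\sqrt\varepsilon)T,$$

which contradicts (7) for small $\varepsilon$ depending only on $\beta$. Hence $\Lambda\ge c_\beta\min\{T,\tau^2\}$ when $\tau\ge8$.

If $\tau\ge\max\{k,8\}$, then $\sigma\le2\tau$ and this proves (a). Otherwise $\sigma\le5k$, and Step 2 proves it.

**Step 5: proof of (b).** Now $\beta=0$ and $\theta=1$, so the deviation in Step 3 costs nothing. Take $z=\varepsilon\tau^2\log(T/\tau^2)$ with $\varepsilon$ a small absolute constant. Then $z\le\varepsilon T$ and $z\le\varepsilon\tau^5$. Suppose that $\Lambda\le\varepsilon z$.

Let $E$ denote that $i$ never quits and $P_i\ge T/4$. Lemma 1 gives $\mathbb E^0[P_i]\ge(1/2-2\varepsilon)T$. Since $P_i\le2T$ and quitting has probability at most $2\varepsilon$, we get $\mathbb P^0(E)\ge1/8-3\varepsilon$. By (8), $\mathbb Q(E)\ge1/10$. Then (5) and (8) yield

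$$\mathbb P^1(E)\ge2^{-10}(T/\tau^2)^{-C\varepsilon}\ge2^{-10}\tau/\sqrt T.$$

So $\mathbb E^1[V_i]\ge2^{-12}\tau\sqrt T$. But $\log y\le\sqrt y$ gives $2\Lambda\le2\varepsilon^2\tau\sqrt T$, which contradicts (7) for small $\varepsilon$. ∎

### Proof of Lemma 2

(i) Condition also on $J$ and $\phi$. Either $\gamma_i=0$, or $\gamma_i$ is a fixed multiple of $\xi_{it}-p$ and $\xi_{it}$ has mean $p$.

(ii) Inactive members are never called and have weight zero, so assume that all members are active. Let

$$\Phi_j(\phi)=\mathbb E[f(S\cap K)\mid J=j,\phi].$$

This is a polynomial of degree at most $k$ in $p=(1-\cos\phi)/2$. Hence it is a linear combination of $\cos m\phi$ for $0\le m\le k$. Differentiating the Bernoulli probabilities, with $dp/d\phi=\sqrt{p(1-p)}$, gives

$$\Phi_j'(\phi)=\mathbb E\Big[f(S\cap K)\sum_{i\in K:\,j_i=j}\frac{\xi_{it}-p}{\sqrt{p(1-p)}}\ \Big|\ J=j,\phi\Big].$$

Write $\langle\cdot\rangle$ for the average over $\phi\in(0,\pi)$. The left side of (ii) is then $\sum_j\langle u_j\Phi_j'\rangle$. We claim that

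$$\langle u_j\Phi_j'\rangle=B_j\big(\langle\Phi_j\rangle-\Phi_j(0)\big)+A_j\big(\Phi_j(\pi)-\Phi_j(0)\big).\tag{9}$$

By linearity, it suffices to check this for $\cos m\phi$. For $m=0$ both sides vanish. For $1\le m\le k$, orthogonality of the sines shows that both equal $-B_j-A_j(1-(-1)^m)$.

Let $f_j=f(\{i\in K:j_i\ge j\})$, which is zero for large $j$. Then $\Phi_j(\pi)=f_j$ and $\Phi_j(0)=f_{j+1}$. Since $A_j=\sum_{l<j}B_l$, we have

$$\sum_jA_j(f_j-f_{j+1})=\sum_lB_lf_{l+1}=\sum_lB_l\Phi_l(0).$$

Summing (9) over $j$ therefore leaves $\sum_jB_j\langle\Phi_j\rangle=\mathbb E[f(S\cap K)]$.

(iii) Let $j=j_i$. Because $2A_j+B_j\le2$, the $m$th coefficient of $u_j$ lies in $[0,4/m]$. Also $|\sin m\phi|\le m\sin\phi=2m\sqrt{p(1-p)}$. Hence $|\gamma_i|\le8k/B_j=16k\,2^j$. Finally,

$$\mathbb E[\gamma_i^2]=\frac{\langle u_j^2\rangle}{B_j}\le2^{j+1}\sum_{m\ge1}\frac8{m^2}\le27\cdot2^j.\qquad∎$$

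### Proof of Theorem 2

Since $T\ge6L$, we have $L<b\le T/2$. Also $s\ge7k\ge14$.

(a) Fix an active customer at level $j$, and let $w_0=\min\{W_i,\overline W_i\}$. Let $\Delta$ be the change in either account. It is the sum of $\pm\gamma_iD_t$ and a term of size at most $5/2$. By Lemma 2(iii) and (1), conditionally on the past,

$$|\Delta|\le3s^22^j\le3\cdot10^{-4}\rho(w_0),\qquad \mathbb E[\Delta^2]\le55s^22^j\le0.0055\,\rho(w_0).\tag{10}$$

Since $w_0>L$, we have $\rho(w_0)\le2w_0$, so both accounts stay positive. They are frozen once she is inactive. Their sum is at most $2b+T\le2T$, which proves (a).

(b) In event $t$, condition on the past, on $n_t$, on all the $e_{it}$ and on the private randomness of the groups. These are independent of the DRA's fresh draws.

By Assumption 2, $\sum_{i\in G}(r_{it}-x_{it})$ is now a function $f_G(S\cap G)$ with $f_G(\emptyset)=0$, for $G=K$ and for $G=F$. An obedient customer has $r_{it}=x_{it}$. Moreover, $|f_K|\le3k$ and $|f_F|\le4k$. So the discrepancy is not clipped, and

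$$D_t=f_K(S\cap K)+f_F(S\cap F)-n_t.\tag{11}$$

By Lemma 2(i) and (ii), $\mathbb E[D_t\sum_{i\in G}\gamma_i]=\mathbb E[f_G(S\cap G)]$. Substituting in (3) and summing over $t$ gives (4).

(c) Subtract the costs from (4) and use $\mathbb E[x_{it}]=\mathbb E[a_{it}]$. For every joint strategy of $K$,

$$\sum_{i\in K}\mathbb E[V_i]=|K|\,b-\frac12\,\mathbb E\sum_{i\in K}\sum_t\xi_{it}\big[(1-a_{it})^2+\beta I_{it}^2\big].\tag{12}$$

This is at most $|K|b$, with equality under obedience.

(d) Fix $i\notin F$ and an event in which she is active, and condition on the past. Let $w$ be either of her accounts, $\Delta$ its change, and $\rho=\rho(w)\ge\rho(w_0)$. By (11) and Lemma 2(i), $\mathbb E[\gamma_iD_t]=0$. She is called with probability at least $1/4$, so $\mathbb E[\Delta]\ge1/8$.

Define $y(w)=\int_b^w dv/\rho(v)$. It equals $(w-b)/L$ for $w\le b$ and $\log(\rho(w)/L)$ for $w\ge b$. The function $\rho$ is $1$-Lipschitz, so by (10) it stays above $0.999\rho$ between $w$ and $w+\Delta$. The change $\Delta y$ in $y$ therefore satisfies

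$$\Delta y\ge\frac\Delta\rho-\frac{\Delta^2}{\rho^2},\qquad |\Delta y|\le\frac{2|\Delta|}\rho\le1 .$$

Together with (10), this gives

$$\mathbb E[\Delta y]\ge\frac1{10\rho},\qquad \mathbb E[(\Delta y)^2]\le\frac1{10\rho}.\tag{13}$$

*Events missed while inactive.* Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, (13) shows that $e^{-y(w)}$ is a supermartingale. It starts at $1$. If an account ends at or below $L$, then $e^{-y(w)}\ge e^{b/L-1}\ge T/L$. By Markov's inequality for each account, she becomes inactive with probability at most $2L/T$. This costs at most $2L$ events in expectation.

*Events missed while active.* The final value of $y(w)$ is at most $\log(3T/L)$. By (13), the expected sum of $1/\rho(w)$ over her active events is at most $10\log(3T/L)$, for each account. By (1), she is left out of such an event with probability

$$\frac34\,2^{-j_i}\le\frac{3L}2\Big(\frac1{\rho(W_i)}+\frac1{\rho(\overline W_i)}\Big).$$

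So she misses at most $30L\log(3T/L)$ of these events in expectation.

In total she misses at most $M=31L\log(3T/L)$ events in expectation. Each adds $1/2$ to $Z_i$, and $\mathbb E[V_i]=b$ by (12). Lemma 1 gives $\lambda_i\le b+M/2\le17L\log(3T/L)$. ∎

### Proof of Proposition 1

With $k=N$, any behavior of the customers outside a group $K$ is a possible behavior of a faulty set. So (12) holds whatever they do. For $\beta>0$, its maximum is attained only if, almost surely, $a_{it}=1$ and $I_{it}=0$ whenever $\xi_{it}=1$. ∎

### Proof of Proposition 2

The bounds (10) are unchanged, and the two accounts now sum to at most $2b+3T/2\le5T/2$. This bounds the payments. Identity (4) holds for each group without the fee $1/2$. So the expected profit of the DRA is $-Nb$ under any strategies.

Suppose that each member $i$ of some group exerts effort $a_i^*$ and does not inflate. Her two accounts then have drifts of at least $a_i^*/4\ge1/8$ and $(3/2-a_i^*)/4\ge1/8$. We still have $y(w)\le\log(3T/L)$. The proof of Theorem 2(d) therefore applies, and she misses at most $M$ events in expectation, whatever the other groups do.

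Let $S_i=a_i^*-h_i(a_i^*)\ge0$. Each group can thus secure the sum of $b+S_i(T-M)$ over its members, and in equilibrium it obtains at least this much. Adding the utilities of all groups to the profit of the DRA gives a surplus of at least $(T-M)\sum_iS_i$. The first best is $T\sum_iS_i$. ∎
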